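\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\Snp}{\mathcal{S}^n_+}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\VV}{\mathcal{V}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Facially exposed shadows of the semi-definite cone\\ and hidden chordality}
\author{Claude}
\date{Autonomous unpublished manuscript}

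\begin{document}
\maketitle

\begin{abstract}
We study arbitrary linear images of the positive semi-definite cone that retain the diagonal in some basis. We prove that such an image is facially exposed if, and only if, the linear map records the restrictions of a quadratic form to a tree of subspaces. Thus a coordinate-free form of chordality is the only way for these semi-definite systems to have singularity degree at most one for all data. We then treat all rank-one measurement systems for which local nonnegativity guarantees a completion. If $\delta$ is the largest degree of a component of the associated variety, then the minimal face is cut out by jets of length at most $\delta$, the worst singularity degree is exactly $\delta$, and an error bound holds with exponent $1/(2\delta)$ in place of Sturm's $2^{-\delta}$. The chordal theorems of Drusvyatskiy, Pataki and Wolkowicz belong to the case $\delta=1$.
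\end{abstract}

\section{Introduction}
Fix a linear map $\MM\colon\Sn\to\R^m$ and consider the feasible regions
\[
F_b:=\{X\in\Snp:\MM(X)=b\},
\]
as $b$ ranges over the shadow $\MM(\Snp)$. Positive semi-definite (PSD) completion on a graph $G$ is the case where $\MM$ reads the diagonal and the entries on the edges. Euclidean distance (EDM) completion is the case where it reads the squared edge lengths. Drusvyatskiy, Pataki and Wolkowicz \cite{DPW} proved that for chordal $G$, in both problems, the minimal face containing $F_b$ is the intersection of the faces given by the cliques. One step of facial reduction then suffices. They also showed, for every linear map, that one step suffices for all $b$ exactly when the shadow is facially exposed, and they deduced a H\"older error bound from that hypothesis. This leads to the question that we address:
\begin{center}
Which linear maps have a facially exposed shadow?
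\end{center}

For graphs the question was posed in \cite{DPW}. Tanigawa \cite{Tan} answered it for PSD completion by showing that chordality is necessary. He also proved that two steps suffice for clique sums of chordal and $K_4$-minor-free graphs, and that the number of steps can grow linearly at treewidth three. Wang and Wolkowicz \cite{WW} extended the correspondence between facial reduction and faces of the shadow to any number of steps. More recently, the algebraic boundary of the coordinate shadows has been described for cycle completable graphs \cite{LMT,ST}. The structural results among these concern maps that read individual entries, and so they do not apply once a general linear constraint is added.

Our first result answers the question for \emph{every} linear map that determines the diagonal of $X$ in some basis. The remaining constraints are unrestricted. This class contains both completion problems, all semi-definite systems with a prescribed diagonal, all systems of rank-one measurements, and the Gram systems of sums of squares. No graph is given in advance. Nevertheless, facial exposedness forces $\MM$ to record precisely the restrictions of $X$ to finitely many subspaces glued along a tree (Theorem~\ref{thm:main}). In that case the clique formula for the minimal face holds and the shadow is a spectrahedron. In every other case, some data admit approximate solutions with residual $\varepsilon$ that put mass of order $\sqrt\varepsilon$ outside the minimal face.

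Our second result describes the minimal face when one step is not enough. Chordal graphs are those for which nonnegativity on the cliques guarantees a completion \cite{GJSW}. The rank-one measurement systems with the analogous property were identified by Blekherman, Sinn and Velasco \cite{BSiV}; they include the S-lemma, univariate matrix polynomials and ternary quartics. For all of them we give a formula for the minimal face, determine the worst singularity degree, and prove an error bound whose exponent decays like the reciprocal of that degree, rather than exponentially (Theorem~\ref{thm:degree}). The papers \cite{BSiV,BSmV}, and Hildebrand's study of cones generated by rank-one matrices \cite{Hil}, are the closest work in the coordinate-free setting. The property studied there is weaker than facial exposedness, as Theorem~\ref{thm:degree} makes quantitative. To our knowledge both of our theorems are new.

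Section~\ref{sec:prel} sets up notation and records how problems are glued. Section~\ref{sec:exposed} proves the classification by elementary linear algebra. Section~\ref{sec:degree} treats higher singularity degree, and uses the classification of varieties of minimal degree.

\section{Preliminaries}\label{sec:prel}

\subsection{Measurements, points and cliques}
For $u,w\in\R^n$ we write $uw:=\frac12(uw^T+wu^T)$ and $u^2:=uu^T$. For subspaces $U,W$, the symbol $UW$ denotes the span of the products $uw$, and $W^2:=WW$. We regard $X\in\Sn$ as a bilinear form, so that $X(u,w)=\langle X,uw\rangle$. A form defined only on a subspace $W$ pairs with $W^2$ in the same way.

Set $L:=\rge\MM^*$. A vector $b\in\rge\MM$ amounts to a linear functional $\beta$ on $L$, namely $\beta(\MM^*y)=\langle y,b\rangle$, and $\MM(X)=b$ says that $X$ agrees with $\beta$ on $L$. The \emph{points} of $\MM$ are the elements of the real algebraic cone
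\[
\VV:=\{v\in\R^n: v^2\in L\}.
\]
A \emph{flat} is a subspace spanned by points. A \emph{clique} is a subspace $W\subset\VV$; equivalently, $W^2\subset L$. We say that $\MM$ \emph{determines a diagonal} if $\VV$ spans $\R^n$.

For PSD completion with specified diagonal, the points are the vectors supported on a clique of $G$. Unspecified diagonal entries can be discarded beforehand, by the lemma on maximal rank completions in \cite[Section~4.1]{DPW}. Whenever $L$ is spanned by squares, we may replace $\R^n$ by $\spn\VV$ without changing the shadow, and then $\MM$ determines a diagonal. We do so for EDM completion, where $L$ is spanned by the squares $(e_i-e_j)^2$ over the edges, and the points are the vectors with zero sum supported on a clique of $G$.

\subsection{Facial reduction and error bounds}
Let $b$ be \emph{feasible}, meaning $F_b\neq\emptyset$. Denote by $N_b$ the common kernel of the matrices in $F_b$. It is the kernel of any such matrix of maximal rank, and
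\[
\face(F_b,\Snp)=\{X\in\Snp: N_b\subset\ker X\}.
\]
For a subspace $U$, put
\[
L_U:=L+U\R^n\qquad\text{and}\qquad \VV_U:=\{v:v^2\in L_U\}.
\]
A \emph{reduction sequence} of length $d$ is a chain $0=U_0\subset\dots\subset U_d$ in which each step has the form
\[
U_j=U_{j-1}+\spn\{u_1,\dots,u_k\}\quad\text{with}\quad u_1^2+\dots+u_k^2\in L_{U_{j-1}}.
\]
The matrices that are nonnegative on the face $\{X\in\Snp:U\subset\ker X\}$ form the cone $\Snp+U\R^n$. Hence the reduction sequences ending in $N_b$ are the runs of the facial reduction algorithm \cite{BW}, with idle steps allowed. Their least length is the \emph{singularity degree} $\sd(b)$.

The termwise sum of reduction sequences is again one. Moreover,
\begin{equation}\label{eq:inside}
U_d\subset\ker X_0\ \text{ for some }X_0\in F_b\quad\Longrightarrow\quad U_d\subset N_b.
\end{equation}
Indeed, if $U_{j-1}\subset N_b$, then all feasible matrices agree with $X_0$ on $L_{U_{j-1}}$, and so they annihilate the vectors $u_i$ of step $j$.

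We use three known facts.
\begin{itemize}
\item The cone $\MM(\Snp)$ is facially exposed if, and only if, $\sd(b)\le1$ for all feasible $b$ \cite[Theorem~4.1]{DPW}.
\item Every spectrahedron is facially exposed \cite{RG}.
\item On each bounded subset of $\Snp$ we have $\dist(X,F_b)\le c\,\|\MM(X)-b\|^{2^{-\sd(b)}}$ for some constant $c$ \cite{Sturm}.
\end{itemize}

Let $\Pi_b$ be the orthogonal projector onto $N_b$. We say that $b$ \emph{admits the facial exponent} $\gamma>0$ if on each bounded subset of $\Snp$ an inequality
\begin{equation}\label{eq:facial}
\langle\Pi_b,X\rangle\le c\,\|\MM(X)-b\|^{\gamma}
\end{equation}
holds. For $\gamma\le1$ this implies, again on bounded subsets of $\Snp$,
\begin{equation}\label{eq:dist}
\dist(X,F_b)\le c'\,\|\MM(X)-b\|^{\gamma/2}.
\end{equation}
To see this, note that $(I-\Pi_b)X(I-\Pi_b)$ lies in the minimal face, within distance $O(\langle\Pi_b,X\rangle^{1/2})$ of $X$. Within that face the Slater condition holds, so the third fact applies with exponent one.

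\subsection{Linear joins}
We call $L$ a \emph{linear join} of $L_1,\dots,L_r$ if there are subspaces $E_t$ such that $L_t\subset E_t^2$ and $L=L_1+\dots+L_r$, and if for each $t>1$ the \emph{hinge}
\[
S_t:=E_t\cap(E_1+\dots+E_{t-1})
\]
satisfies $S_t^2\subset L_t\cap L_s$ for some $s<t$. The $t$-th \emph{local problem} asks for a PSD form on $E_t$ agreeing with $\beta$ on $L_t$. This is the gluing operation of \cite{EGHP,BSiV}; see also the intertwinings of \cite{Hil}.

The space $L$, and the map $\MM$, are \emph{chordal} if one can take $L_t=E_t^2$ for all $t$. In other words,
\[
L=E_1^2+\dots+E_r^2,\qquad\text{and each hinge $S_t$ lies in some $E_s$ with $s<t$}.
\]
For a chordal graph, an ordering of the maximal cliques with the running intersection property shows that both completion maps are chordal.

\begin{lemma}[Minimal faces of linear joins]\label{lem:join}
Let $L$ be a linear join with $E_1+\dots+E_r=\R^n$. A vector $b\in\rge\MM$ is feasible if, and only if, all local problems are feasible. In that case $N_b=N_1+\dots+N_r$, where $N_t$ is the common kernel in the $t$-th local problem, and $\sd(b)$ is at most the largest local singularity degree.
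\end{lemma}
\begin{proof}
A feasible matrix restricts to local solutions, and hence $N_t\subset N_b$.

Next let $X_1,X_2$ be PSD forms on subspaces $A_1,A_2$ that agree on $S=A_1\cap A_2$. Since $X_i$ is PSD, $S$ has a complement $C_i$ in $A_i$ that is $X_i$-orthogonal to $S$. The block diagonal form on $S\oplus C_1\oplus C_2$ is PSD, extends both $X_i$, and has kernel $\ker X_1+\ker X_2$.

Local solutions agree on the hinges, because $S_t^2\subset L_t\cap L_s$. Gluing local solutions of maximal rank one at a time, we obtain a feasible matrix with kernel $N_1+\dots+N_r$. The last assertion follows by adding local reduction sequences.
\end{proof}

\section{Facial exposedness of the projected PSD cone}\label{sec:exposed}
Chordal maps need not come from graphs, in any basis.

\begin{example}[A chordal map without a graph]
Let $e_1,e_2,f_1,\dots,f_4$ be a basis of $\R^6$, and choose pairwise independent vectors $g_1,\dots,g_4$ in the plane $\spn\{e_1,e_2\}$. The map that restricts $X$ to this plane and to the four planes $\spn\{f_i,g_i\}$ is chordal. The cross-ratio of the $g_i$ is unaffected by a change of basis. We thus obtain a continuum of inequivalent chordal maps, whereas graphs supply only finitely many in each dimension.
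\end{example}

The following theorem shows that, once a diagonal is determined, chordal maps account for all facially exposed shadows.

\begin{theorem}[Facially exposed shadows \& chordality]\label{thm:main}
Let $\MM\colon\Sn\to\R^m$ be a linear map that determines a diagonal. The following are equivalent.
\begin{enumerate}
\item[(a)] The shadow $\MM(\Snp)$ is facially exposed.
\item[(b)] Every feasible $b$ has $\sd(b)\le1$.
\item[(c)] Every feasible $b$ admits the facial exponent $1$.
\item[(d)] Every feasible $b$ admits some facial exponent greater than $1/2$.
\item[(e)] The map $\MM$ is chordal.
\item[(f)] The shadow $\MM(\Snp)$ is a spectrahedron.
\end{enumerate}
When they hold, let $b_t$ denote the form that a feasible $b$ prescribes on the clique $E_t$. Then
\begin{equation}\label{eq:clique}
\face(F_b,\Snp)=\bigcap_{t=1}^r\{X\in\Snp:\ker b_t\subset\ker X\}.
\end{equation}
For a completely arbitrary linear map, each of (a)--(d) implies that $L\cap(\spn\VV)^2$ is chordal and that $\VV$ is a finite union of cliques.
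\end{theorem}

Some hypothesis is needed for the equivalence: for $n\ge2$, the trace has a facially exposed shadow and is not chordal.

The substance of the theorem is the implication (d)$\Rightarrow$(e). We first extract an algebraic property from (d), and then use it to build the cliques. Neither step assumes that $\VV$ spans $\R^n$.

\subsection{The lifting property}
The inclusion $\VV+U\subset\VV_U$ always holds. We say that $\MM$ has the \emph{lifting property} if
\[
\VV_U=\VV+U\qquad\text{for every flat }U.
\]
The prototype of a failure is Tanigawa's cycle with two coincident adjacent vertices \cite[Lemma~3.4]{Tan}.

\begin{lemma}[Failure of lifting]\label{lem:lift}
If the lifting property fails, then some feasible $b$ admits no facial exponent greater than $1/2$.
\end{lemma}
\begin{proof}
Take a flat $U$ of least dimension for which there exists $w\in\VV_U\setminus(\VV+U)$. Then $U\ne0$ and $w\notin U$. Write $U=U'\oplus\R v$, where $U'$ is a flat and $v$ is a point. By minimality, no vector $w+tv$ lies in $\VV_{U'}$. Since $v^2\in L$, this means that $w^2\notin L_{U'}+\R\,vw$. Hence there is $Q\in\Sn$ with
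\[
\MM(Q)=0,\qquad U'\subset\ker Q,\qquad Q(v,v)=Q(v,w)=0,\qquad Q(w,w)=1.
\]

Choose a decomposition $\R^n=U'\oplus\R v\oplus\R w\oplus C$. Let $X_0$ be a PSD form with kernel $U+\R w$, and let $D$ be the PSD form with kernel $U'+\R w+C$ and $D(v,v)=1$. Consider
\[
X_\varepsilon:=X_0+\varepsilon Q+\kappa\varepsilon^2D .
\]
This form annihilates $U'$, and it is positive definite on $C$ for small $\varepsilon$. The Schur complement of the block on $C$, in the basis $v,w$, is
\[
\begin{bmatrix}\kappa\varepsilon^2+O(\varepsilon^2)&O(\varepsilon^2)\\ O(\varepsilon^2)&\varepsilon+O(\varepsilon^2)\end{bmatrix},
\]
with implied constants independent of $\kappa$. Fix $\kappa$ large. Then $X_\varepsilon$ is PSD for all small $\varepsilon>0$.

Set $b:=\MM(X_0)$. The chain $0\subset U\subset U+\R w$ is a reduction sequence, so $w\in N_b$ by \eqref{eq:inside}. Therefore $\|w\|^2\langle\Pi_b,X_\varepsilon\rangle\ge X_\varepsilon(w,w)=\varepsilon$, while $\|\MM(X_\varepsilon)-b\|=O(\varepsilon^2)$.
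\end{proof}

\subsection{Recovering the cliques}
Throughout this subsection we assume the lifting property. Our construction is a linear-algebraic counterpart of maximum cardinality search \cite{TY}, and the next definition is modeled on convexity with respect to induced paths \cite{FJ}.

A flat $S$ is \emph{convex} if
\[
L_U\cap S^2\subset L\qquad\text{for every flat $U$ with }U\cap S=0.
\]
Fix a convex flat $S$. Call a pair $(U,x)$ \emph{admissible} if $U$ is a flat with $U\cap S=0$ and $x$ is a point outside $S+U$. Its \emph{neighborhood} is the subspace
\[
W_U(x):=\{w\in S: xw\in L_U\}.
\]

\begin{lemma}[Neighborhoods are cliques]\label{lem:nbhd}
Let $(U,x)$ be admissible.
\begin{enumerate}
\item If $\sigma+xw+\alpha x^2\in L_U$, where $\sigma\in S^2$, $w\in S$ and $\alpha\in\R$, then $\sigma\in L$ and $w\in W_U(x)$.
\item The subspace $W_U(x)$ is a clique.
\end{enumerate}
\end{lemma}
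\begin{proof}
In the first claim we have $\sigma\in L_{U+\R x}$, and the flat $U+\R x$ meets $S$ trivially. Convexity gives $\sigma\in L$, and then $xw\in L_U$.

For the second claim, put $W:=W_U(x)$ and $A:=\{a\in S:x+a\in\VV_U\}$. Applying the first claim to $(x+a)^2$ shows that $A\subset W$. Let $a\in A$. By the lifting property $U+\R(x+a)$ is a flat, and it meets $S$ trivially. For every $w\in W$ we deduce
\[
aw=(x+a)w-xw\in L_{U+\R(x+a)}\cap S^2\subset L.
\]
Thus $W':=\spn A$ is a clique contained in $W$.

Suppose that some $w\in W$ lies outside $W'$. Extend a basis of $W'$ to a basis of $S$ consisting of points. One of the added vectors, say $s$, has a nonzero coefficient in $w$. The other basis vectors span a flat $H\supset W'$ with $s\notin H$. From $xw\in L_U$ we get $xs\in L_{U+H}$. Since $x$ and $s$ are points, it follows that
\[
x+s\in\VV_{U+H}=\VV+U+H.
\]
Hence $s+h\in A\subset H$ for some $h\in H$, a contradiction. So $W=W'$.
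\end{proof}

\begin{lemma}[Neighborhoods lift]\label{lem:up}
For every admissible pair $(U,x)$ there is a point $y\notin S$ with $W_U(x)\subset W_0(y)$.
\end{lemma}
\begin{proof}
We argue by induction on $\dim U$, the case $U=0$ being trivial. Put $W:=W_U(x)$ and write $U=U'\oplus\R v$, where $U'$ is a flat and $v$ is a point. It suffices to find a point $y\notin S+U'$ with $yW\subset L_{U'}$.

If $vW\subset L_{U'}$, take $y=v$. Otherwise there is a form $Q$ orthogonal to $L_{U'}$ such that $Q(v,\cdot)$ is nonzero on $W$. Since $W$ is a clique, we have $x+W\subset\VV_U$. By the lifting property, for each $w\in W$ there is a number $t(w)$ with $x+w+t(w)v\in\VV_{U'}$. Pair the square of this vector with $Q$. As $x$, $w$ and $v$ are points, we obtain
\[
Q(x,w)+t(w)\,Q(v,x+w)=0\qquad\text{for all }w\in W.
\]
Thus the linear function $w\mapsto Q(x,w)$ vanishes on the zero set of the nonconstant affine function $w\mapsto Q(v,x+w)$, and is therefore a constant multiple of it. It follows that $t(w)$ equals a constant $t_0$ outside an affine hyperplane of $W$.

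Since $\VV_{U'}$ is closed, we conclude that $x+t_0v+W\subset\VV_{U'}$. Expanding squares gives $(x+t_0v)W\subset L_{U'}$. The lifting property provides a point $y\in x+t_0v+U'$. It satisfies $yW\subset L_{U'}$, and it lies outside $S+U'$ because $x\notin S+U$.
\end{proof}

\begin{proposition}[Lifting implies chordality]\label{prop:mcs}
Under the lifting property, there are a flag $0=A_0\subset\dots\subset A_r=\spn\VV$ with $\dim A_t=t$, and cliques $E_t$ with $A_t=A_{t-1}+E_t$, such that for all $t\ge1$
\begin{equation}\label{eq:flag}
L\cap A_t^2=E_1^2+\dots+E_t^2\qquad\text{and}\qquad\VV\cap A_t=E_1\cup\dots\cup E_t .
\end{equation}
In particular, $L\cap(\spn\VV)^2$ is chordal.
\end{proposition}
\begin{proof}
We construct the $A_t$ as convex flats, starting from the zero subspace. Suppose that $S:=A_{t-1}$ is convex and differs from $\spn\VV$. Among the points outside $S$, choose $x$ with $\dim W_0(x)$ as large as possible, and set
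\[
A_t:=S+\R x,\qquad E_t:=W_0(x)+\R x.
\]
By Lemma~\ref{lem:nbhd}, $E_t$ is a clique.

Let $U$ be any flat with $U\cap A_t=0$. Then $(U,x)$ is admissible, and Lemma~\ref{lem:up} gives $W_0(x)\subset W_U(x)\subset W_0(y)$ for a point $y\notin S$. The choice of $x$ forces $W_U(x)=W_0(x)$. The first part of Lemma~\ref{lem:nbhd} now yields
\[
L_U\cap A_t^2=(L\cap S^2)+E_t^2\subset L.
\]
Hence $A_t$ is convex, and the case $U=0$ gives the first equation in \eqref{eq:flag}. If $x+a$ is a point and $a\in S$, the same lemma shows that $a\in W_0(x)$. This gives the second equation.

Finally, for $t>1$ the hinge $E_t\cap A_{t-1}$ is a subspace contained in $E_1\cup\dots\cup E_{t-1}$. It therefore lies in one of these subspaces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The equivalence of (a) and (b) is the result of \cite{DPW} quoted above. If $\sd(b)\le1$, then some PSD matrix $\MM^*y$ has range $N_b$, and it satisfies $\langle y,b\rangle=0$. After scaling we have $\Pi_b\preceq\MM^*y$, so that $\langle\Pi_b,X\rangle\le\langle y,\MM(X)-b\rangle$ on $\Snp$. Thus (b) implies (c), which implies (d). By Lemma~\ref{lem:lift} and Proposition~\ref{prop:mcs}, condition (d) implies the conclusions in the last sentence of the theorem. When $\VV$ spans $\R^n$, this gives (e).

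Assume (e). The cliques $E_t$ span $\R^n$ because $\VV$ does. The only candidate solution of the $t$-th local problem is $b_t$. Lemma~\ref{lem:join} therefore gives \eqref{eq:clique}, together with
\[
\MM(\Snp)=\{b\in\rge\MM: b_t\succeq0\text{ for all }t\}.
\]
This proves (f), and (f) implies (a) by \cite{RG}.
\end{proof}

\subsection{Consequences}
For graphs, the lifting property is easy to test. Suppose that $1,\dots,k$ is a chordless cycle with $k\ge4$, and let $U$ be spanned by $e_i-e_{i+1}$ for $3\le i<k$. In both completion problems the vector $e_1+e_2-2e_3$ lies in $\VV_U\setminus(\VV+U)$. This recovers Tanigawa's theorem and its Euclidean counterpart. The next two statements concern maps that are not coordinate projections.

\begin{corollary}[The diagonal and one more constraint]
Let $A\in\Sn$. The image of $\Snp$ under $X\mapsto(\diag X,\langle A,X\rangle)$ is facially exposed if, and only if, $A$ has at most one nonzero entry above the diagonal.
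\end{corollary}
\begin{proof}
If $A$ has at most one such entry, the map is chordal. Conversely, suppose that the image is facially exposed and $A$ is not diagonal. In Proposition~\ref{prop:mcs} we have $\sum_t\dim E_t=\dim L=n+1$. So exactly one $E_t$ is a plane, and it contains one of the earlier lines. Thus $\VV$ is the union of a plane and $n-2$ lines. Since $e_1,\dots,e_n$ are independent points, two of them, say $e_i$ and $e_j$, span the plane. Then $L$ is spanned by the diagonal matrices and $e_ie_j$.
\end{proof}

\begin{corollary}[Cones of sums of squares]
Let $p_1,\dots,p_n$ be linearly independent real polynomials, and let $\Sigma$ be the cone of sums of squares of their linear combinations. Then $\Sigma$ is facially exposed if, and only if, the products $p_ip_j$ with $i\le j$ are linearly independent.
\end{corollary}
\begin{proof}
The cone $\Sigma$ is the shadow of $\MM(X)=\sum_{i,j}X_{ij}p_ip_j$. The vectors $p(z)=(p_1(z),\dots,p_n(z))$ are points and span $\R^n$. Suppose that $\Sigma$ is facially exposed. Then these vectors lie in a finite union of cliques, and hence, by irreducibility, in a single clique. That clique is $\R^n$, so $\MM$ is injective. Conversely, if $\MM$ is injective, then $\Sigma$ is isomorphic to $\Snp$.
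\end{proof}

\section{Minimal faces \& higher singularity degree}\label{sec:degree}
We now replace the cliques by curved sets of points. A clique has codimension zero in its span, and in general each unit of codimension costs at most one step.

\begin{proposition}[Singularity degree and codimension]\label{prop:codim}
Let $L$ be a linear join with $E_1+\dots+E_r=\R^n$. Suppose that each $E_t$ is spanned by an irreducible real algebraic set $Y_t$ with $y^2\in L_t$ for all $y\in Y_t$. Then every feasible $b$ satisfies
\[
\sd(b)\le1+\max_t\,(\dim E_t-\dim Y_t).
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:join} we may assume that $r=1$, and we write $Y=Y_1$. Take a shortest reduction sequence $U_0\subset\dots\subset U_d=N_b$. The real Zariski closures $Z_j$ of $Y+U_j$ form an increasing chain of irreducible sets.

Suppose that $Z_j=Z_{j-1}$ for some $j$ with $1\le j<d$. Then $Y+U_j\subset\VV_{U_{j-1}}$. Expanding squares and using that $Y$ spans $\R^n$, we get $L_{U_j}=L_{U_{j-1}}$. Steps $j$ and $j+1$ can then be merged, a contradiction. Hence $n\ge\dim Z_{d-1}\ge\dim Y+d-1$ whenever $d\geq 1$.
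\end{proof}

\subsection{Facial reduction for completable maps}
We call $\MM$ \emph{completable} if $\VV$ spans $\R^n$, the squares of the points span $L$, and every quadratic form that is nonnegative on $\VV$ agrees on $\VV$ with a PSD form. For PSD completion this says that every partial PSD matrix has a PSD completion.

An irreducible projective variety has \emph{minimal degree} if its degree is one more than its codimension in its span. By a \emph{cone of minimal degree} we mean the real affine cone of such a variety whose real points are Zariski dense. We rely on the following results.

\begin{theorem}[Structure of completable maps \cite{BSiV,BSmV,EGHP,EH}]\label{thm:known}\hfill
\begin{enumerate}
\item If $\MM$ is completable, then the irreducible components $\VV_1,\dots,\VV_r$ of $\VV$ are cones of minimal degree. They can be ordered so that, with $E_t=\spn\VV_t$, each hinge $S_t$ equals $\VV_t\cap(\VV_1\cup\dots\cup\VV_{t-1})$.
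\item Every quadratic form that is nonnegative on a cone of minimal degree agrees on it with a PSD form.
\item A cone of minimal degree is a linear space, or the direct sum of a linear space with the affine cone of a smooth quadric, of a smooth rational normal scroll (rational normal curves included), or of the Veronese surface. It is cut out by quadrics, and the singular locus of its projective variety has codimension at least two.
\end{enumerate}
\end{theorem}

Each hinge is irreducible, and so it lies in a single earlier component. Hence $L$ is the linear join of the spaces $L_t=\spn\{v^2:v\in\VV_t\}$. Define the \emph{degree} $\delta$ of a completable map to be the largest degree of a component. The chordal maps that determine a diagonal are the completable maps of degree one.

Given feasible data $b$, a \emph{vanishing jet of length $k$} is a germ of a real analytic curve $v(s)=v_0+v_1s+v_2s^2+\cdots$ in $\VV$ such that
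\[
\beta\big(v(s)^2\big)=O(s^{2k}).
\]
Its \emph{coefficients} are $v_0,\dots,v_{k-1}$. The definition refers only to the data. For a chordal map, the coefficients of the jets of length one are the kernel vectors of the forms $b_t$, so the first claim below reduces to \eqref{eq:clique}.

\begin{theorem}[Minimal faces of completable maps]\label{thm:degree}
Let $\MM$ be completable of degree $\delta$. For every feasible $b$ the following hold.
\begin{enumerate}
\item The space $N_b$ is spanned by the coefficients of the vanishing jets of length at most $\delta$.
\item We have $\sd(b)\le\delta$.
\item The data $b$ admit the facial exponent $1/\delta$. In particular, on each bounded subset of $\Snp$,
\[
\dist(X,F_b)\le c\,\|\MM(X)-b\|^{1/(2\delta)}.
\]
\end{enumerate}
Moreover, for every such map, some feasible $b$ has $\sd(b)=\delta$, and some feasible $b$ admits no facial exponent greater than $1/\delta$.
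\end{theorem}

\begin{example}[Gram matrices of polynomials]
For Gram matrices of ternary quartics we have $\delta=4$. The worst singularity degree is four, and the error bound holds with exponent $1/8$. For symmetric $p\times p$ matrix polynomials of degree at most $2d$ in one variable we have $\delta=pd$. The worst singularity degree is $pd$, and the exponent $1/(2pd)$ replaces the exponent $2^{-pd}$ that this singularity degree yields in \cite{Sturm}.
\end{example}

We begin with an inequality that can be tested on curves. Testing on curves is the real valuative criterion for integral closure \cite{Gaf}. What we need in addition is a bound on the order of contact.

\begin{lemma}[Short jets suffice]\label{lem:arc}
Let $\VV$ be a cone of minimal degree $\delta$, let $P$ be a linear map from its span to a Euclidean space, and let $\ell$ be a linear function. Suppose that for every analytic curve $v(s)$ in $\VV$ and every $k\le\delta$,
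\begin{equation}\label{eq:test}
Pv(s)=O(s^k)\quad\Longrightarrow\quad\ell(v(s))=O(s^k).
\end{equation}
Then there is a constant $c$ with $|\ell(v)|\le c\|Pv\|$ for all $v\in\VV$.
\end{lemma}
\begin{proof}
Constant curves show that $\ell$ vanishes on $\VV\cap\ker P$. This settles the case of a linear space. Next suppose that $\VV$ is the direct sum of a linear space $Z$ and a smaller cone. Choose a complement $E'$ of $Z$ in $\spn\VV$ with $P(E')\perp P(Z)$. Then $\VV=Z+(\VV\cap E')$, the second summand is isomorphic to the smaller cone, and it suffices to prove the inequality on each summand. By Theorem~\ref{thm:known}, three cases remain.

\emph{A smooth quadric.} Write $\VV=\{v:q(v,v)=0\}$, so that $\delta=2$. If $\VV\cap\ker P=0$, the inequality follows by compactness. Otherwise fix $v\ne0$ in this set, and let $u\in\ker P$. If $q(v,u)\ne0$, then some $u+tv$ lies in $\VV$, and so $\ell(u)=0$. If $q(v,u)=0$, then $\VV$ contains a curve $v+su+O(s^2)$, and \eqref{eq:test} gives $\ell(u)=0$. Thus $\ell$ vanishes on $\ker P$, which suffices.

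\emph{A scroll.} Here $\VV$ is the union of the subspaces $\Phi(s,t)\R^p$ over the real projective line. The $i$-th column of $\Phi$ consists of binary forms of degree $a_i$, and $\sum_i a_i=\delta$. By compactness and a linear substitution, it suffices to treat $t=1$ and $s$ near $0$.

Put $A(s):=P\Phi(s,1)$, and let $\rho$ be its generic rank. The Smith normal form over the ring of analytic germs provides an analytic basis $y_1(s),\dots,y_p(s)$ of $\R^p$ with
\[
A(s)y_i(s)=s^{k_i}z_i(s)\quad(i\le\rho),\qquad A(s)y_i(s)=0\quad(i>\rho),
\]
where $z_1(0),\dots,z_\rho(0)$ are independent. The sum of the $k_i$ is the least order of a nonzero $\rho\times\rho$ minor of $A$. Such a minor is a polynomial of degree at most $\delta$, so each $k_i\le\delta$. Hence $\ell(\Phi(s,1)y_i(s))$ is $O(s^{k_i})$ for $i\le\rho$, and it vanishes identically for $i>\rho$. For $v=\sum_i\lambda_i\Phi(s,1)y_i(s)$ and small $s$ we conclude that
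\[
|\ell(v)|\le c\sum_{i\le\rho}|\lambda_i|\,|s|^{k_i}\le c'\|Pv\|.
\]

\emph{The Veronese surface.} Now $\delta=4$. The coordinates of $P$ are ternary quadratic forms $q_i$, and $\ell$ is another such form $g$. By compactness it suffices to prove $|g|\le c\sum_i|q_i|$ near a real common zero of the $q_i$. Place this zero at the origin of an affine chart.

Suppose that one of the forms, say $q_1$, has a nonzero gradient there. Take local analytic coordinates $(s,y)$ with $y=q_1$. The curve $y=0$ is part of a line or of a smooth conic. By B\'ezout's theorem, each $q_i$ vanishes on it either identically or to order at most four. Hence the inequality holds along this curve near the origin. The values of $g$ and of the $q_i$ at $(s,y)$ and at $(s,0)$ differ by $O(|q_1|)$, so the inequality holds on a neighborhood.

Otherwise all $q_i$ are binary quadratic forms in the coordinates of the chart. Applying \eqref{eq:test} with $k=2$ to lines through the origin shows that $g$ is such a form as well. The inequality then needs to be checked only on the line at infinity. Its image is a conic, which was treated above.
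\end{proof}

\begin{proof}[Proof of claims 1--3 of Theorem~\ref{thm:degree}]
Let $X=P^TP$ be feasible. A vanishing jet of length $k$ satisfies $Pv(s)=O(s^k)$, so its coefficients lie in $\ker X$. Hence they lie in $N_b$.

For the converse, Lemma~\ref{lem:join} allows us to assume that $\VV$ is a single cone of minimal degree at most $\delta$. Let $\ell$ be a linear function annihilating the coefficients of all vanishing jets of length at most $\delta$. Then \eqref{eq:test} holds, and Lemma~\ref{lem:arc} shows that the quadratic form $X-\kappa\ell^2$ is nonnegative on $\VV$ for some $\kappa>0$. It agrees on $\VV$ with a PSD form $Y$. The form $Y+\kappa\ell^2$ is feasible, and therefore $\ell$ vanishes on $N_b$. This proves claim 1.

Fix finitely many vanishing jets of length at most $\delta$ whose coefficients span $N_b$. Let $v(s)$ be one of them, of length $k$. All Taylor coefficients of $v(s)^2$ lie in $L$. In particular,
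\[
v_j^2+2\sum_{i<j}v_iv_{2j-i}\in L,
\]
so the spaces $\spn\{v_0,\dots,v_{j-1}\}$ for $j\le k$ form a reduction sequence. Adding these sequences proves claim 2.

Finally, let $X=R^TR$ range over a bounded subset of $\Snp$, and put $\varepsilon:=\|\MM(X)-b\|$. We may assume that $\varepsilon$ is small and positive. Since $v(s)^2\in L$, we have $\|Rv(s)\|^2\le c(s^{2k}+\varepsilon)$ for small $s$. Set $\eta:=\varepsilon^{1/(2k)}$. Then
\[
\Big\|\sum_{j<k}\tau^j\eta^jRv_j\Big\|=O(\eta^k)\qquad\text{uniformly for }|\tau|\le1 .
\]
All norms on the polynomials of degree less than $k$ are equivalent, so $\|Rv_j\|=O(\eta^{k-j})=O(\eta)$ for $j<k$. Thus $X(v_j,v_j)=O(\varepsilon^{1/k})=O(\varepsilon^{1/\delta})$. The projector $\Pi_b$ is dominated by a multiple of the sum of the squares of the chosen coefficients. This gives \eqref{eq:facial} with $\gamma=1/\delta$, and \eqref{eq:dist} completes claim 3.
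\end{proof}

\subsection{Sharpness}
In the next two lemmas, $\VV$ is a cone of minimal degree $\delta$ spanning the ambient space, and $L$ is spanned by the squares of its elements.

\begin{lemma}[Data requiring $\delta$ steps]\label{lem:steps}
For every nonzero smooth point $v\in\VV$ there is a subspace $N$ with $N\cap\VV=\R v$ such that some reduction sequence ends in $N$, and every such sequence has length at least $\delta$.
\end{lemma}
\begin{proof}
We first note that every PSD matrix in $L$ is a sum of squares of elements of $\VV$. Indeed, these sums form a closed convex cone. By the second part of Theorem~\ref{thm:known}, any linear functional that is nonnegative on this cone is nonnegative on all PSD matrices in $L$.

We use induction on $\delta$. For $\delta=1$ take $N=\R v$. Suppose that $\delta\ge2$. Let $\pi$ be the quotient map by $\R v$, and let $\VV'$ be the real Zariski closure of $\pi(\VV)$. A smooth point of a nonlinear variety is not a vertex. Hence the projection preserves the dimension, lowers the codimension by one, and lowers the degree by at least one. So $\VV'$ is a cone of minimal degree $\delta-1$. The squares of its elements span the image $L'$ of $L$.

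Let $T$ be the tangent space of $\VV$ at $v$. The subspace $\pi(T)$ lies in $\VV'$ and has codimension one there, so its generic element is a smooth point of $\VV'$. Also $T\not\subset\VV$, since $\VV$ is not linear. Choose $w\in T\setminus\VV$ such that $\pi w$ is smooth. Every quadric vanishing on $\VV$ is constant on the line $w+\R v$, and these quadrics cut out $\VV$. Hence $\pi w\notin\pi(\VV)$.

Let $N'$ be the subspace given by induction for $\VV'$ and $\pi w$, and set $N:=\pi^{-1}(N')$. From $N'\cap\VV'=\R\,\pi w$ we get $N\cap\VV=\R v$. By the first paragraph, the first nonzero term of any reduction sequence ending in $N$ is $\R v$. From that term on, the sequence projects to a reduction sequence for $L'$ ending in $N'$. Conversely, the preimage of any such sequence, preceded by $0$, is a reduction sequence for $L$. The claim follows.
\end{proof}

\begin{lemma}[Data with facial exponent $1/\delta$]\label{lem:exp}
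Let $\delta\ge2$. There are a PSD form $X_0$, a vector $u$ annihilated by every PSD form that agrees with $X_0$ on $L$, and a bounded family of PSD forms $X_\eta$ for $0<\eta\le1$, such that $X_\eta$ agrees with $X_0+\eta^{2\delta}I$ on $L$ and $X_\eta(u,u)\ge\kappa\eta^2$ for a constant $\kappa>0$.
\end{lemma}
\begin{proof}
Consider real linear sections of the projective variety of expected dimension one. Those that meet it transversally at a smooth real point form a nonempty open set, so we may choose a generic one among them. By Bertini's theorem it avoids the singular locus, it is transversal, and it is a rational normal curve of degree $\delta$ with real points. Hence there are linear coordinates $x_0,\dots,x_\delta,h_1,\dots,h_p$ in which the section is given by $h=0$ and is the closure of the curve $x=(1,s,\dots,s^\delta)$. Set
\[
X_0:=x_\delta^2+\|h\|^2 .
\]
The curve is a vanishing jet of length $\delta$ for the data of $X_0$. Let $u$ be its last coefficient. Then $u$ is annihilated by all feasible forms, and $x_{\delta-1}(u)=1$.

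The only zero of $X_0$ on the real projective variety is the point $s=0$ of the curve. Near this point, in the chart $x_0=1$, the functions $s=x_1$ and $h$ are local coordinates, and $x_j=s^j+O(\|h\|)$. Therefore
\[
X_0\ge c\,(s^{2\delta}+\|h\|^2)\qquad\text{and}\qquad x_{\delta-1}^2\le c'\,(s^{2\delta-2}+\|h\|^2).
\]
Since $\eta^2s^{2\delta-2}\le s^{2\delta}+\eta^{2\delta}$, compactness yields $\kappa>0$ such that the form
\[
X_0+\eta^{2\delta}I-\kappa\eta^2x_{\delta-1}^2
\]
is nonnegative on $\VV$ for all $\eta\le1$. It agrees on $\VV$ with a PSD form $Y_\eta$. Take $X_\eta:=Y_\eta+\kappa\eta^2x_{\delta-1}^2$. These PSD forms are bounded, because their values on a basis contained in $\VV$ are bounded.
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:degree}]
If $\delta=1$, take $b=0$ and the matrices $\varepsilon I$. Suppose now that the component $\VV_t$ has degree $\delta\ge2$.

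There is a linear map $\theta\colon\R^n\to E_t$ that is the identity on $E_t$ and satisfies $\theta L\theta^T\subset L_t$. To construct it, let $i$ run down from $r$ to $t+1$, and retract $E_1+\dots+E_i$ onto $E_1+\dots+E_{i-1}$ along a complement of $S_i$ in $E_i$. This sends $L_i$ into $S_i^2$, which lies in an earlier $L_s$. Then retract $E_1+\dots+E_t$ onto $E_t$ along a complement of $S_t$ in $E_1+\dots+E_{t-1}$. This sends $L_1+\dots+L_{t-1}$ into $S_t^2\subset L_t$.

Take $N\subset E_t$ from Lemma~\ref{lem:steps}, a PSD form $X_0$ on $E_t$ with kernel $N$, and $b:=\MM(\theta^TX_0\theta)$. By \eqref{eq:inside} we have $N\subset N_b\subset\theta^{-1}(N)$. So $\theta$ carries any reduction sequence ending in $N_b$ to a reduction sequence for $L_t$ ending in $N$. Hence $\sd(b)\ge\delta$.

Likewise, take $X_0$, $X_\eta$ and $u$ from Lemma~\ref{lem:exp}, and set $b:=\MM(\theta^TX_0\theta)$. Then $u\in N_b$. The bounded family $\theta^TX_\eta\theta$ has residual $O(\eta^{2\delta})$ and takes a value at least $\kappa\eta^2$ at $u$. This rules out every facial exponent greater than $1/\delta$.
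\end{proof}

\begin{remark}[Sharpness of the distance bound]
The exponent $1/(2\delta)$ cannot be improved over the class of completable maps of degree $\delta$. In each case the proof above gives $u\in N_b$ and bounded matrices $R_\eta^TR_\eta$ with residual $O(\eta^{2\delta})$ and $\|R_\eta u\|\ge c\eta$. Add one coordinate, subject only to the constraint $X_{n+1,n+1}=1$. The new map is completable of the same degree. Append the column $R_\eta u/\|R_\eta u\|$ to $R_\eta$. The resulting Gram matrix has the same residual and satisfies $X(u,e_{n+1})\ge c\eta$, whereas this quantity vanishes on the feasible region.
\end{remark}

\section*{Conclusion}
Among all linear maps that determine a diagonal, the chordal ones are exactly those with a facially exposed shadow, and for them the cliques give the minimal face. They are the degree-one members of the family of completable maps. In that family, jets take the place of clique kernels, the worst singularity degree equals the degree, and the worst facial exponent is its reciprocal.

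Our classification depends on the real field. On Hermitian matrices, the map $X\mapsto\operatorname{Re}X$ determines the diagonal and has a facially exposed shadow, although for $n\ge2$ it does not record restrictions to complex subspaces. We leave the following problem open:
\begin{quote}
Determine the facially exposed shadows of the Hermitian positive semi-definite cone that retain the diagonal.
\end{quote}

\end{document}
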